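# One Rational Guy in a Crowd: In Almost Every Symmetric Game, Myopia among Smooth Fictitious Players Is Justified Only at Equilibrium

Claude

*Autonomous unpublished manuscript*

One rational player is added to a population of smooth fictitious play learners, who are matched uniformly at random to play a finite symmetric game and who see only their own matches. For given initial beliefs and almost every payoff matrix, the gain of an arbitrarily patient player over Bayesian myopic play vanishes as the population grows only if play converges to equilibrium. The gain does vanish, uniformly in the discount factor, if the population settles on a stable equilibrium. If it settles on any chain transitive attractor, the rational player can with high probability lock it onto the orbit of his choice, and his limiting payoff is given by an explicit formula. The formula also holds for regular Shapley cycles of unsmoothed fictitious play. *Journal of Economic Literature* Classification Numbers: C72, C73.

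## 1. INTRODUCTION

Models of learning are used to ask whether players will reach an equilibrium. Most of them assume that nobody tries to influence what others will do later, and the usual defense is that each player is a negligible part of a large population. Ellison (1997) tested this defense by placing one rational player among learners who rely on personal experience. Starting from a strict equilibrium, he found that myopia is optimal if the population is large given the discount factor, but may not be if the discount factor is close to one given the population. He also simulated a finite memory example in which the gain from manipulation did not appear to shrink with the population. He regarded that example as special, and doubted that it would survive under standard fictitious play. This leaves a basic question: in which games does a large population make the gain from nonmyopic play small, however patient the player may be?

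This paper shows that the answer is tied to the question the learning models were built to study. Consider smooth fictitious play with uniform random matching in a finite symmetric game, and fix the initial beliefs. The main result is that for almost every payoff matrix, large populations justify myopia for arbitrarily patient players *only if play converges to equilibrium*. No assumption is made about the form that nonconvergence might take. Conversely, myopia is justified, uniformly in the discount factor, if the population settles on a stable equilibrium. The defense thus supports the model when it predicts a stable equilibrium, and generically fails when it predicts cycles or chaos.

It is familiar that fictitious play forecasts badly along a cycle, but that is not the source of the gain. The myopic benchmark here is a player who knows the model and makes correct Bayesian forecasts. The gain comes from changing the behavior of the whole population.

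Two observations explain how one player among $N$ can do this. First, he supplies about $1/N$ of everyone's experience forever, while sampling noise dies out as experience accumulates. Eventually he can both measure the state of the population and push it slightly in any direction. Second, fictitious play evolves in the logarithm of time. On that scale a patient player has a long wait before the periods that matter to him, and he can use it to choose the state in which they will find the population.[1]

The same argument yields the limiting value of his problem. If the population settles on a chain transitive attractor, such as a limit cycle or a transitive strange attractor, he obtains the discounted payoff of its best orbit. In this case, for almost every game, myopia is justified if and only if the attractor is a single equilibrium. Two examples supplement these results. One is a 3×3 game under unsmoothed fictitious play. The other shows that with a suitable chaotic attractor a horizon polynomial in $N$ is enough.[2]

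[1] That personal experiences become similar in a large population is due to Fudenberg and Takahashi (2011), who study this model without a rational player. Benaïm and Hirsch (1999) relate smooth fictitious play to chain recurrence. Steering a dynamical system by very small controls is the idea of Ott *et al.* (1990); see Colonius and Kliemann (2000) for its connection with chain recurrence. The contribution here is the link between the value of such steering and convergence to equilibrium.

[2] Fudenberg *et al.* (1998) and Al-Najjar and Smorodinsky (2001) show that noise makes small players negligible when the horizon or discount factor is held fixed. Schipper (2015), Deng *et al.* (2019), and Vundurthy *et al.* (2021) study the exploitation of learners in a fixed game, and Zhang *et al.* (2026) give conditions under which one player can steer continuous-time regularized learners. Those four papers do not concern a manipulator whose share of the others' experience vanishes.

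## 2. MODEL

There are $N$ players, with $N$ even. In each period they are paired anonymously, uniformly at random and independently of the past, to play a symmetric game with $m$ actions and payoff matrix $G=(g_{ab})$. Actions are identified with the vertices of the simplex $\Delta$, and $|\cdot|$ is the Euclidean norm. Of the others' period $t$ actions, player $i$ observes only that of his own opponent, $o_{i,t}$.

Except in Section 3, payoffs are perturbed as in Fudenberg and Kreps (1993). In each period each player privately observes an independent draw of a shock $\xi\in\mathbb R^m$, and gets $g_{ab}+\xi_a$ from playing $a$ against $b$. The shock has a density and a finite mean. Let $\chi_a(p)$ be the probability that $a$ maximizes $p_a+\xi_a$. Assume that $\chi$ restricts to a $C^1$ diffeomorphism from $\Delta_0=\{p:\sum_a p_a=0\}$ onto the interior of $\Delta$. Logit choice satisfies this at every positive noise level; see Hofbauer and Sandholm (2002) for other shocks. Write

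$$\beta(x)=\chi(Gx),\qquad v(q)=\mathbb E\max_a\big((Gq)_a+\xi_a\big),\qquad r(x)=v(\beta(x)).$$

Thus $r(x)$ is the most a player can expect in one period against opponents whose belief is $x$. An *equilibrium* is a fixed point of $\beta$, that is, a symmetric equilibrium of the game with shocks. Let $\mathcal E$ be the set of equilibria.

The first $n=N-1$ players are *learners*. Put $\eta=1/n$. Each learner begins with a fictitious history of $w\ge1$ periods, and periods are numbered $t=w,w+1,\dots$. The initial beliefs $x_{i,w}\in\Delta$ may depend on $i$ and $N$, but $w$ does not. Learner $i$ best responds to $x_{i,t}$ given his shock, so he plays $b_{i,t}=\beta(x_{i,t})$, and he updates by

$$(t+1)x_{i,t+1}=t\,x_{i,t}+o_{i,t}.\tag{1}$$

Write $\bar x_t$ and $b_t$ for the averages of $x_{i,t}$ and $b_{i,t}$ over the learners.

The associated mean dynamic, in logarithmic time $s=\log t$, is

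$$\dot x=F(x)\equiv\beta(x)-x.\tag{2}$$

Its solutions are denoted $\varphi_s(x)$. An *attractor* is a nonempty compact invariant set $\Lambda$ which attracts some neighborhood of itself uniformly. Its *basin* is the set of points whose orbits converge to it. An equilibrium $p$ is *stable* if $\{p\}$ is an attractor.

Player $N$ is rational. He knows the model and the initial beliefs, may randomize, and puts weight $(1-\delta)\delta^{t-w}$ on his period $t$ payoff. Let $V_N(\delta)$ be the supremum of his expected payoff. Let $M_N(\delta)$ be his expected payoff from the *myopic strategy*, which in each period maximizes his current expected payoff given all his information. This strategy does not depend on $\delta$. In the following definitions, expectations refer to myopic play.

- *Large populations justify myopia* if $\lim_{N\to\infty}\limsup_{\delta\to1}\,(V_N(\delta)-M_N(\delta))=0$.
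- *Play converges to equilibrium* if $\lim_{N\to\infty}\limsup_{t\to\infty}\mathbb E\,\mathrm{dist}(\bar x_t,\mathcal E)=0$.
- The population *settles on* an attractor $\Lambda$ if $\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb E\,\mathrm{dist}(\bar x_t,\Lambda)=0$.

The last condition says that an infinite population would converge to $\Lambda$. Lemma 5 shows that it holds whenever the learners start with a common belief in the basin and $w$ is large. "Almost every game" refers to Lebesgue measure on $G$, with $m$, $w$, the shock distribution, and the initial beliefs held fixed.

Finally, call $T=1/\log(1/\delta)$ the *horizon*, and put $\sigma=\log T$. Then

$$(1-\delta)\delta^{t-w}=\delta^{-w}\int_{\log t-\sigma}^{\log(t+1)-\sigma}k(s)\,ds,\qquad k(s)=\exp(s-e^s).\tag{3}$$

The function $k$ is a probability density. In logarithmic time, greater patience moves the window which the player cares about without widening it.

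## 3. TIMING A CYCLE: A SIMPLE EXAMPLE

In this section only, there are no shocks. Learners play exact best responses, as in Ellison's model, and break ties uniformly. Consider the game below.

| | A | B | C |
|---|---|---|---|
| **A** | 9, 9 | −11, 10 | 0, −1 |
| **B** | 10, −11 | −1, −1 | −11, 0 |
| **C** | −1, 0 | 0, −11 | −1, −1 |

This is rock–paper–scissors, with a gain of 1 from winning and a loss of 10 from losing, plus a term which depends only on the opponent's action. The symmetric equilibrium pays $-2/3$.

The best response dynamic $\dot x\in BR(x)-x$ has an attracting cycle of the kind found by Shapley (1964); see Gaunersdorfer and Hofbauer (1995). Its vertices are $(1,10,100)/111$ and the cyclic permutations of this point. Along it everyone plays A for an era, then B, then C. Each era ends at ten times the date at which it began.

A player who best responds to current play earns 10 in the A eras and 0 in the others. If he takes the cycle as given, his payoff depends on where his horizon happens to fall. Averaged over a full cycle of values of $\sigma$, it is $10/3$.

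Suppose instead that he randomizes according to the historical frequencies. He then contributes nothing to the movement of beliefs, and the population goes around the same cycle at speed $1-\eta$. The delay accumulates. If $T$ is large enough he can arrange for an A era to last from about period $T/4$ to about period $5T/2$, and he can complete the arrangement in periods which carry almost no weight. This gives him approximately $10(e^{-1/4}-e^{-5/2})>6.9$.

To state this generally, call a nonconstant periodic solution $\gamma$ of the best response dynamic a *regular cycle* if two conditions hold. First, all solutions starting in some neighborhood of the cycle converge to it uniformly. Second, the best response on the cycle is unique except at finitely many switching points, at each of which exactly two actions are tied and one of the two does strictly better than the other against both. In this section $r(x)$ is the highest payoff available against the best response to $x$.

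PROPOSITION 1. *Suppose that there are no shocks and that the population settles on a regular cycle $\gamma$ with least period $P$. Then*

$$\lim_{N\to\infty}\limsup_{\delta\to1}\Big|V_N(\delta)-\max_\alpha\int_{-\infty}^{\infty}k(s)\,r(\gamma(\alpha+s))\,ds\Big|=0,$$

*while for any choice of myopic strategies not depending on $\delta$,*

$$\limsup_{N\to\infty}\,\liminf_{\delta\to1}M_N(\delta)\le\frac1P\int_0^Pr(\gamma(s))\,ds.$$

The proof uses the methods of the next section and is in the Appendix. It also shows that the hypothesis holds in the example if the learners start with a common belief on the cycle and $w$ is large. In every sufficiently large population there are then discount factors arbitrarily close to one at which the rational player earns more than twice the myopic payoff.

## 4. A MANIPULATION THEOREM AND A CONVERSE

We now return to the model with shocks and allow any game. Let $L\ge1$ be a Lipschitz constant for $\beta$, and let $\rho=\min_{a,x}\beta_a(x)>0$. Assume throughout that $n\ge6L$. The letter $C$ denotes constants which do not depend on $N$, $\delta$, the date, or the rational player's strategy. Constants $C_H$ may depend also on a parameter $H\ge1$.

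### 4.1. *Properties of the Learning Process*

Fix any strategy for the rational player. Let $a_t$ be his period $t$ action, and $u_t$ its expectation given the complete history before period $t$. Define a continuous path $y$ in $\Delta$ by $y(s)=\bar x_w$ for $s\le\log w$ and thereafter by

$$\dot y(s)=(1-\eta)b_t+\eta u_t-y(s),\qquad t=\lfloor e^s\rfloor.$$

Whenever $s$ and $t$ appear together below, they are related in this way. The rational player does not observe $y$, but he can compute

$$z_t=\frac1t\Big(w\bar x_w+\sum_{\tau=w}^{t-1}\big((1-\eta)o_{N,\tau}+\eta a_\tau\big)\Big).$$

LEMMA 1. *For every strategy there is a random variable $K\ge1$, with $\mathbb EK\le C$, such that for all $s\ge\log w$*

$$\frac1n\sum_{i=1}^n|x_{i,t}-y(s)|+|b_t-\beta(y(s))|+|z_t-y(s)|\le Ke^{-s/3}.$$

*If the initial beliefs are common, $C$ does not depend on $w$.*

*Proof.* The definition of $y$ gives $t\,y(\log t)=w\bar x_w+\sum_{\tau=w}^{t-1}((1-\eta)b_\tau+\eta u_\tau)$. The conditional mean of $o_{i,t}$ is $b_t+\eta(u_t-b_{i,t})$ for a learner and $b_t$ for the rational player. Hence

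$$t\big(x_{i,t}-y(\log t)\big)=w(x_{i,w}-\bar x_w)+Z_{i,t}+\eta\sum_{\tau=w}^{t-1}(b_\tau-b_{i,\tau})\tag{4}$$

and $t(z_t-y(\log t))=Z_{N,t}$. Here each $Z_i$ is a martingale starting at zero whose increments have coordinates in $[-1,1]$. By Azuma's inequality,

$$\mathrm{Prob}\{|Z_{i,t}|>\lambda t^{2/3}\}\le2m\exp\big(-\lambda^2t^{1/3}/(2m)\big).$$

Summing over $t$ and integrating over $\lambda\ge1$ bounds $\mathbb E\sup_t t^{-2/3}|Z_{i,t}|$ by a constant depending only on $m$. The norms of the first two terms on the right of (4), summed and averaged over $i$, are therefore at most $K_0t^{2/3}$, where $\mathbb EK_0\le C$.

Let $D_t$ be the average norm of the left side of (4). Comparing $b_\tau$ and $b_{i,\tau}$ with $\beta(y(\log\tau))$ gives

$$D_t\le K_0t^{2/3}+2\eta L\sum_{\tau=w}^{t-1}D_\tau/\tau.$$

Since $\sum_{\tau<t}\tau^{-1/3}\le\frac32t^{2/3}$ and $6\eta L\le1$, induction yields $D_t\le2K_0t^{2/3}$. The lemma follows because $\beta$ is Lipschitz and $|y(s)-y(\log t)|\le\sqrt2/t$. QED

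In particular,

$$\dot y=(1-\eta)\beta(y)+\eta u_t-y+e(s),\qquad|e(s)|\le Ke^{-s/3},\tag{5}$$

so that $|\dot y-F(y)|\le2\eta+Ke^{-s/3}$ whatever the rational player does.

Payoffs can be read from the same path. Let $\pi_t$ be his expected period $t$ payoff given the complete history before that period. Then $|\pi_t|\le C$ and

$$\pi_t\le v(b_t)\le r(y(s))+CKe^{-s/3}.$$

Say that he *cashes in* if he best responds, given his shock, to the forecast $\beta(z_t)$. By Lemma 1 this gives $\pi_t\ge r(y(s))-CKe^{-s/3}$. In expectation, the myopic choice does at least as well as cashing in. Define

$$U(\sigma)=\int_{-\infty}^\infty k(s)\,r(y(\sigma+s))\,ds.$$

By (3), for $\sigma\ge\log w$ any strategy pays at most $\mathbb EU(\sigma)+Ce^{-\sigma/3}$, and under myopic play

$$|M_N(\delta)-\mathbb EU(\sigma)|\le Ce^{-\sigma/3}.\tag{6}$$

The value of finding the population in state $x$ at time $\sigma-H$ is approximately

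$$W_H(x)=\int_{-H}^\infty k(s)\,r(\varphi_{s+H}(x))\,ds.$$

Indeed, for every $x\in\Delta$ and $\sigma-H\ge\log w$,

$$|U(\sigma)-W_H(x)|\le Ce^{-H}+C_H\big(|y(\sigma-H)-x|+\eta+Ke^{-(\sigma-H)/3}\big).\tag{7}$$

To see this, note that $k$ has mass at most $e^{-H}$ to the left of $-H$. To the right, Gronwall's inequality bounds $|y(\sigma+s)-\varphi_{s+H}(x)|$ by $2e^{(L+1)(s+H)}$ times the expression in parentheses, and this factor is integrable against $k$.

### 4.2. *Steering the Population*

An *arc* is a solution, over a time interval of length at least one, of

$$\dot x=(1-\eta)\beta(x)+\eta h(x)-x,$$

where $h$ is either $\beta$ or $\beta\circ\beta$. The first choice gives the mean dynamic (2). The second will describe myopic play. An *$\epsilon$-chain from $z$ to $x$* consists of points $z=p_0,p_1,\dots,p_\ell=x$ of $\Delta$, with $\ell\ge1$, and arcs of which the $j$th starts at $p_{j-1}$ and ends within $\epsilon$ of $p_j$. Its *duration* is the total time taken by the arcs. Put

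$$\theta=\frac{\rho\eta}{6L}.$$

LEMMA 2. *Suppose that in period $t_0$ the rational player selects a $\theta$-chain from $z_{t_0}$ to some point $x$. Let $\gamma$ be the right-continuous path which starts at time $\log t_0$, runs through the arcs, and then follows the mean dynamic from $x$. He has a continuation strategy under which, with probability at least $1-CNt_0^{-1/3}$,*

$$|y(s)-\gamma(s)|\le5\theta\ \text{ for all }s\ge\log t_0,\qquad\text{and}\qquad y(s)-\gamma(s)\to0.$$

*Proof.* Let him ignore his shock and play the mixture

$$u_t=h(\gamma(\log t))+\frac L\eta\big(\gamma(\log t)-z_t\big),\tag{8}$$

where $h$ belongs to the current arc. If this vector is not in $\Delta$, he plays his first action. Consider the event $6LKt_0^{-1/3}\le\theta$, which has the required probability by Markov's inequality. Write $d=y-\gamma$.

As long as $|d|\le5\theta$, we have $|\gamma(\log t)-z_t|\le6\theta$. The second term of (8) then has norm at most $\rho$, and its coordinates sum to zero. So (8) does lie in $\Delta$.

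Call $t$ a jump period if one arc gives way to another in $(\log t,\log(t+1)]$. In any other period, (5) and (8) give

$$\dot d=(1-\eta)\big(\beta(y)-\beta(\gamma)\big)-(1+L)d+\tilde e(s).$$

Here $|\tilde e(s)|\le6LKe^{-s/3}$, by Lemma 1 and the bound $|\gamma(s)-\gamma(\log t)|\le\sqrt2/t$. Consequently

$$\frac d{ds}|d|\le-|d|+6LKe^{-s/3}\le-|d|+\theta.\tag{9}$$

During a jump period, $|d|$ grows by at most $\theta+2\sqrt2/t\le2\theta$. Successive jump periods are separated by a time of at least $1-2/t_0\ge\log2$, during which (9) at least halves any excess of $|d|$ over $\theta$. Initially $|d|\le\theta$. By induction, $|d|\le3\theta$ at the start of each jump period and $|d|\le5\theta$ always. After the last jump, the first inequality in (9) gives $d\to0$. QED

For $S\ge1$, let $\Phi_H(z,S)$ be the supremum of $W_H(x)$ over the endpoints $x$ of $\theta$-chains from $z$ with duration $S$.

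LEMMA 3. *Let $z_{t_0}$ be generated by myopic play. If $S=\sigma-H-\log t_0\ge1$, then*

$$V_N(\delta)\ge\mathbb E\,\Phi_H(z_{t_0},S)-Ce^{-H}-C_H\big(\eta+Nt_0^{-1/3}\big).$$

*Proof.* The rational player is myopic before period $t_0$. For each of the finitely many values of $z_{t_0}$, he selects a chain whose endpoint $x$ attains the supremum to within $\eta$. He follows Lemma 2 while $\log t<\sigma-H$, and cashes in thereafter.

By (3) the periods before he cashes in have weight at most $Ce^{-H}$, and $\delta^{-w}\le1+Ce^{-H}$. His payoff is thus at least $\mathbb EU(\sigma)-Ce^{-H}-Ct_0^{-1/3}$. Outside an event of probability $CNt_0^{-1/3}$ we have $|y(\sigma-H)-x|\le5\theta\le\eta$. Now apply (7). QED

The next lemma lets him choose the date of arrival.

LEMMA 4. *If there are $\epsilon$-chains from $z$ to $x$ and from $x$ to itself, then there are $2\epsilon$-chains from $z$ to $x$ of every sufficiently large duration.*

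*Proof.* Let the durations be $S_0$ and $S_1$. Follow the first chain by $j$ copies of the second, and prolong one arc in each copy by at most $\epsilon/2$. Arcs have speed less than 2, so the result is a $2\epsilon$-chain. This gives every duration in $[S_0+jS_1,\ S_0+jS_1+j\epsilon/2]$. For large $j$, consecutive intervals overlap. QED

### 4.3. *A Manipulation Theorem*

Along a realization of myopic play, $U(\sigma)$ measures the payoff of a player with horizon $e^\sigma$. The following result says that every sufficiently patient player can do about as well as the luckiest of the very patient myopic players.

PROPOSITION 2. *For every game and all initial beliefs there are numbers $\epsilon_N\to0$ such that*

$$\liminf_{\delta\to1}V_N(\delta)\ \ge\ \mathbb E\Big[\limsup_{\sigma\to\infty}U(\sigma)\Big]-\epsilon_N,$$

*where the expectation refers to myopic play.*

*Proof.* Under myopic play $u_t=\beta(q_t)$, where $q_t$ is the expectation of $b_t$ given the rational player's information $\mathcal I_t$ before period $t$. By Lemma 1,

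$$|q_t-\beta(z_t)|\le Ct^{-1/3}\,\mathbb E[K\mid\mathcal I_t].$$

The last factor is a nonnegative martingale, and so is almost surely bounded. Hence, almost surely,

$$\dot y=(1-\eta)\beta(y)+\eta\beta(\beta(y))-y+o(1)\quad\text{as }s\to\infty.$$

Fix such a realization, and let $\Omega$ be the set of limit points of $y$. Given $t_0$ and $x\in\Omega$, choose $s_1\ge\log t_0+1$ and $s_2\ge s_1+1$ at which $y$ is within $1/t_0$ of $x$. Divide $[\log t_0,s_1]$ and $[s_1,s_2]$ into intervals with lengths between one and two. Take as nodes the values of $y$ at the division points, replacing $y(\log t_0)$ by $z_{t_0}$ and both $y(s_1)$ and $y(s_2)$ by $x$.

If $t_0$ is large, Gronwall's inequality shows that the arc with $h=\beta\circ\beta$ from each node ends within $\theta/2$ of the next node. There are thus $\theta/2$-chains from $z_{t_0}$ to $x$ and from $x$ to itself. By Lemma 4, for all large $t_0$,

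$$\liminf_{S\to\infty}\Phi_H(z_{t_0},S)\ge\max_{x\in\Omega}W_H(x).$$

Applying (7) with $x=y(\sigma-H)$ shows that the right side is at least $\limsup_\sigma U(\sigma)-Ce^{-H}-C_H\eta$.

In Lemma 3 let $\delta\to1$ and then $t_0\to\infty$, using Fatou's lemma each time. The result follows with $\epsilon_N=\inf_H(Ce^{-H}+C_H\eta)$. QED

For myopia to be justified, then, no late era can be much better than another. The main result is that this almost always requires equilibrium.

PROPOSITION 3. *Fix the shock distribution, $w$, and the initial beliefs. For almost every game, if large populations justify myopia, then play converges to equilibrium.*

*Proof.* For $f\in\mathbb R^m$, let $G^f$ have entries $g_{ab}+f_b$. Adding $f$ changes neither $\beta$ nor the myopic strategy, so it leaves the law of myopic play unchanged. It replaces $r$ by

$$r^f(x)=r(x)+f\cdot\beta(x).$$

Fix any $G$ in which play does not converge to equilibrium. We show that the set of $f$ for which myopia is justified in $G^f$ is null.

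*Step 1: A limiting distribution over orbits.* By compactness of $\Delta$ and Lemma 1, there are $c>0$ and infinitely many $N$ for each of which $\mathbb E|F(y(\sigma))|\ge c$ along some sequence $\sigma\to\infty$. The $\sqrt2$-Lipschitz paths $\gamma:\mathbb R\to\Delta$ form a compact metric space under locally uniform convergence. Passing to subsequences, let $\nu_N$ be a weak limit of the laws of $y(\sigma+\cdot)$, and let $\nu$ be a weak limit of the $\nu_N$. These measures do not depend on $f$.

For $s_1<s_2$, the continuous functional $|\gamma(s_2)-\gamma(s_1)-\int_{s_1}^{s_2}F(\gamma(s))\,ds|$ has $\nu_N$-mean at most $2\eta(s_2-s_1)$, by (5). So $\nu$ is concentrated on solutions of (2). Because $\int|F(\gamma(0))|\,d\nu\ge c$, it gives positive probability to nonconstant solutions.

*Step 2: If myopia is justified in $G^f$, then $r^f$ is constant along $\nu$-almost every path.* Define

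$$j(\gamma,\alpha)=\int_{-\infty}^\infty k(s)\,r^f(\gamma(\alpha+s))\,ds,\qquad Q(\gamma)=\max_{0\le\alpha\le1}j(\gamma,\alpha)-\int_0^1j(\gamma,\alpha)\,d\alpha.$$

The functional $Q$ is continuous and nonnegative. With all payoffs evaluated in $G^f$,

$$Q(y(\sigma+\cdot))\le\sup_{\sigma'\ge\sigma}U(\sigma')-\int_0^1U(\sigma+\alpha)\,d\alpha.$$

Take expectations and let $\sigma\to\infty$. By (6) and Proposition 2,

$$\int Q\,d\nu_N\le\mathbb E\big[\limsup_\sigma U(\sigma)\big]-\liminf_{\delta\to1}M_N(\delta)\le\limsup_{\delta\to1}\big(V_N(\delta)-M_N(\delta)\big)+\epsilon_N.$$

If myopia is justified, the right side tends to zero. Hence $Q=0$ for $\nu$-almost every $\gamma$, which means that $j(\gamma,\cdot)$ is constant on $[0,1]$. With $\lambda=e^{-\alpha}$,

$$j(\gamma,\alpha)=\lambda\int_0^\infty e^{-\lambda\tau}\,r^f(\gamma(\log\tau))\,d\tau.$$

A bounded continuous function is determined by the values of its Laplace transform on an interval. Therefore $r^f\circ\gamma$ is constant.

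*Step 3: This happens only for a null set of $f$.* If $\gamma$ is a nonconstant solution of (2) on $\mathbb R$, then $\beta\circ\gamma$ is nonconstant. Otherwise $\gamma$ would be a bounded solution of $\dot x=q-x$ for a fixed $q$, and the only such solution is $\gamma\equiv q$. Choose $s_1,s_2$ with $\beta(\gamma(s_1))\ne\beta(\gamma(s_2))$. The equation $r^f(\gamma(s_1))=r^f(\gamma(s_2))$ confines $f$ to a hyperplane.

By Fubini's theorem, for almost every $f$ the nonconstant solutions along which $r^f$ is constant have $\nu$-measure zero. By Steps 1 and 2, myopia is not justified in $G^f$ for any such $f$.

Finally, the set of games in which myopia is justified and play does not converge is Borel. This is because $V_N(\delta)$, $M_N(\delta)$, and $\mathbb E|F(\bar x_t)|$ are continuous in $(G,\delta)$, and $|F|$ may replace the distance to $\mathcal E$ in the definition of convergence. We have shown that this set meets each family $\{G^f:f\in\mathbb R^m\}$ in a null set. By Fubini's theorem it is null. QED

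*Remarks.* (1) By Lemma 1, convergence of the average belief carries with it convergence, in the same sense, of individual beliefs and of the mixed actions played.

(2) Proposition 1 indicates why some games are set aside. In rock–paper–scissors without the added term, $r$ is constant along the cycle and there is nothing to time.

(3) The proof does not classify the limit sets of (2). They may be periodic or chaotic, and the one reached may be random or depend on $N$.

### 4.4. *A Nonmanipulation Theorem*

The rational player's control is confined by attractors. The next lemma is proved in the Appendix.

LEMMA 5. *Let $\Lambda$ be an attractor.*

1. *If the population settles on $\Lambda$, then for each $\epsilon>0$ there is a $t_1$ such that, for all large $N$ and every strategy, with probability at least $1-\epsilon$ the path $y$ stays within $\epsilon$ of $\Lambda$ from time $\log t_1$ on.*
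2. *If all learners start with the same fixed belief in the basin of $\Lambda$ and $w$ is large enough, then the population settles on $\Lambda$.*

PROPOSITION 4. *In any game, if the population settles on a stable equilibrium, then*

$$\lim_{N\to\infty}\ \sup_{0\le\delta<1}\big(V_N(\delta)-M_N(\delta)\big)=0.$$

*Proof.* Call the equilibrium $p$ and fix $\epsilon>0$. By Lemmas 1 and 5, there is a $t_1$ such that $\mathbb E|b_t-p|\le C\epsilon$ for all $t\ge t_1$, all large $N$, and all strategies. In those periods no strategy earns more than $v(p)+C\epsilon$ in expectation. The myopic strategy earns at least $v(p)-C\epsilon$, since it could best respond to $p$.

For earlier periods we use the argument of Ellison's Proposition 3. Call a learner *exposed* once he has met the rational player or an exposed learner. At most $2^t$ learners are exposed by period $t$. With matchings and shocks held fixed, unexposed learners behave identically under all strategies.

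With probability at least $1-t_12^{t_1}\eta$, the rational player meets no previously exposed learner before $t_1$. His observations then do not depend on his strategy. In any such period, the myopic player could choose the action which another strategy would have taken after the same observations and shocks. That strategy's expected advantage in the period is therefore at most $Ct_12^{t_1}\eta$.

For large $N$ the advantage is thus at most $C\epsilon$ in every period, and hence at every discount factor. QED

## 5. NONEQUILIBRIUM PAYOFFS AND LONG RUN BEHAVIOR

An attractor $\Lambda$ is *chain transitive* if, for every $\epsilon>0$, each of its points is joined to each of its points by an $\epsilon$-chain made of solutions of (2). Stable equilibria, attracting closed orbits, and attractors with a dense forward orbit are examples. Orbits in $\Lambda$ are defined for all real $s$, so we may put

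$$J(x)=\int_{-\infty}^\infty k(s)\,r(\varphi_s(x))\,ds,\qquad J^*=\max_{x\in\Lambda}J(x).$$

PROPOSITION 5. *Suppose that the population settles on a chain transitive attractor $\Lambda$.*

1. *For each $x\in\Lambda$ the rational player has strategies under which, with probability tending to one as $N\to\infty$, every learner's belief satisfies $x_{i,t}-\varphi_{\log t}(x)\to0$ as $t\to\infty$.*
2. $\lim_{N\to\infty}\limsup_{\delta\to1}|V_N(\delta)-J^*|=0$.
3. *Outside a null set of games, large populations justify myopia if and only if $\Lambda$ is a single equilibrium.*

*Proof.* Take $t_0=N^4$, so that $Nt_0^{-1/3}\to0$. By Lemmas 1 and 5, $z_{t_0}$ lies in the basin with probability tending to one.

From any $z$ in the basin there is a $\theta/4$-chain to each point of $\Lambda$: follow the orbit of $z$ until it is near $\Lambda$, and then use chain transitivity. Apply Lemma 4 to the points of a finite $\theta/2$-net in $\Lambda$. It follows that for all sufficiently large $S$ there are $\theta$-chains of duration $S$ from $z$ to *every* point of $\Lambda$.

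For part 1, choose such an $S$ and a chain from $z_{t_0}$ to $\varphi_{\log t_0+S}(x)$. Then apply Lemmas 2 and 1.

For part 2, note that $|W_H(x)-J(\varphi_H(x))|\le Ce^{-H}$ on $\Lambda$. Lemma 3 therefore gives

$$\liminf_{N\to\infty}\,\liminf_{\delta\to1}V_N(\delta)\ge J^*-Ce^{-H}.$$

For the upper bound, take any strategy and apply (7) with $x$ a point of $\Lambda$ nearest to $y(\sigma-H)$. Lemma 5 gives $\limsup_N\limsup_\delta V_N(\delta)\le J^*+Ce^{-H}$. Now let $H\to\infty$.

In part 3, sufficiency is Proposition 4. For necessity we use the following fact, proved in the Appendix.

*Claim.* For almost every game, $\mathcal E$ is finite, and $r(p)<J^*$ whenever an equilibrium $p$ belongs to a chain transitive attractor with more than one point.

Suppose that the conclusions of the claim and of Proposition 3 hold, that $\Lambda$ is not a point, and that myopia is justified. Then play converges to equilibrium. By Lemma 5 and compactness, $\mathcal E\cap\Lambda$ is nonempty and

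$$\lim_{N\to\infty}\limsup_{s\to\infty}\mathbb E\,\mathrm{dist}(y(s),\mathcal E\cap\Lambda)=0.$$

By (6), the limiting myopic payoff is at most $\max_{p\in\mathcal E\cap\Lambda}r(p)<J^*$. This contradicts part 2. QED

Part 1 bears on Ellison's second question, the robustness of the outcome to one rational player. The prediction that a large population stays near $\Lambda$ is robust, by Lemma 5. Which orbit of $\Lambda$ it eventually follows, and with what phase, is up to him.

## 6. A FURTHER EXAMPLE: CHAOS AND PATIENCE

The strategy of Section 3 takes logarithmic time of order $N$ to shift the cycle, so it calls for a horizon exponential in $N$. Such horizons are not always needed. As Shinbrot *et al.* (1990) observed for physical systems, a chaotic dynamic amplifies a small intervention quickly.

Call an attractor *mixing hyperbolic* if it contains no equilibrium and the flow on it is uniformly hyperbolic and topologically mixing. Three standard properties will be used (see Fisher and Hasselblatt, 2019).

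- Nearby orbits approach $\Lambda$ at a uniform exponential rate.
- Strong unstable discs lie in $\Lambda$ and expand at a uniform exponential rate.
- By mixing and local product structure, for each $\epsilon>0$ there is an $S_\epsilon$ such that $\varphi_S$ maps any strong unstable disc of unit radius to an $\epsilon$-dense subset of $\Lambda$ whenever $S\ge S_\epsilon$.

PROPOSITION 6. *With logit choice, there are games and initial beliefs for which the population settles on a mixing hyperbolic attractor. For any such game $G$ there is a constant $c$ with the following properties.*

1. *$V_N(\delta_N)\to J^*$ whenever the horizon is at least $N^c$.*
2. *For almost every $f$ there is a $\kappa>0$ such that, in $G^f$ and for every large $N$, $V_N(\delta)-M_N(\delta)\ge\kappa$ at some horizon between $N^c$ and $3N^c$.*

*Proof.* The games are constructed in the Appendix.

For part 1, again take $t_0=N^4$, so that $z_{t_0}$ is near $\Lambda$ with probability tending to one. Since $\theta$ is of order $1/N$, the orbit of $z_{t_0}$ comes within $\theta/2$ of some $x\in\Lambda$ in time $C\log N$. In a further time $C\log N$, the strong unstable disc of radius $\theta/2$ about $x$ grows to contain a disc of unit radius. Thus for every $S\ge2C\log N+S_\epsilon$, one jump of size at most $\theta$ gives a chain of duration $S$ which ends within $\epsilon$ of any chosen point of $\Lambda$.

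Take $c>4+2C$. Apply Lemma 3, letting $N\to\infty$, then $\epsilon\to0$, then $H\to\infty$. This gives the lower bound. The upper bound is proved as in Proposition 5. The constant $c$ depends only on the flow, so it serves for every $G^f$.

For part 2, write $J^f(x)=J(x)+f\cdot\mu(x)$, where $\mu(x)=\int k(s)\beta(\varphi_s(x))\,ds$. The function $f\mapsto\max_\Lambda J^f$ is convex, and $\mu(x)$ is a subgradient whenever $x$ is a maximizer. For almost every $f$ the function is differentiable, so all maximizers have the same $\mu$.

Fix such an $f$. If $\varphi_\alpha(x)$ were a maximizer for all $\alpha\in[0,1]$, the Laplace transform argument of Proposition 3 would make $\beta(\varphi_s(x))$ constant, and $x$ would be an equilibrium. By compactness, therefore,

$$\max_{x\in\Lambda}\int_0^1J^f(\varphi_\alpha(x))\,d\alpha<\max_\Lambda J^f.$$

By (6), (7), and Lemma 5, the left side is an asymptotic upper bound on the average of $M_N$ over $\sigma\in[c\log N,\,c\log N+1]$. By part 1, $V_N$ converges to the right side uniformly on this interval. QED

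## 7. CONCLUSION

The justification of myopia and the convergence of learning are usually treated separately. Under smooth fictitious play with personal experience, they are closely linked once players may be arbitrarily patient. In almost every symmetric game, a large population which fails to reach equilibrium offers a single player a gain from manipulation that does not vanish with his share of the population. A population which settles on a stable equilibrium does not.

Three limits of the analysis should be noted. First, the conditions in Propositions 3 and 4 differ, and an equivalence is proved only when the population settles on a chain transitive attractor. Second, for unsmoothed fictitious play only regular cycles are covered. Third, the argument uses the equal weighting of past observations, which makes noise vanish and keeps each era a fixed fraction of the horizon. It does not apply to finite memory rules, and so does not settle Ellison's conjecture about his own 3×3 example.

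## APPENDIX

*Proof of Lemma 5.* We begin with a deterministic fact.

(∗) For each compact subset $Y$ of the basin and each $\epsilon>0$, there are $S$ and $\epsilon'>0$ such that any path starting in $Y$ with $|\dot y-F(y)|\le\epsilon'$ is within $\epsilon$ of $\Lambda$ at all times after $S$.

We may take $\epsilon$ small and enlarge $Y$ to contain the closed $\epsilon$-neighborhood of $\Lambda$. Choose $S$ so that orbits from $Y$ are within $\epsilon/2$ of $\Lambda$ from time $S$ on. For small $\epsilon'$, Gronwall's inequality gives the assertion on $[S,2S]$. Restarting at $S,2S,\dots$ proves (∗).

For part 1, let $Y$ be a compact neighborhood of $\Lambda$ in the basin. For a large fixed $t$ and all large $N$, the belief $\bar x_t$ is very close to $\Lambda$ with high probability under myopic play. A change of strategy affects only exposed learners, as in the proof of Proposition 4, and so moves $\bar x_t$ by at most $2^{t+1}\eta$. By Lemma 1 and (5), under any strategy there is then probability at least $1-\epsilon$ that $y(\log t)\in Y$ and that $|\dot y-F(y)|\le\epsilon'$ thereafter. Apply (∗).

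For part 2, the event $K\le2C$ has probability at least one half, with $C$ independent of $w$. On this event, if $w$ and $N$ are large, (∗) keeps $y$ in a compact subset of the basin after a bounded time. A second application of (∗), at a later date, shows that on this event $\bar x_t$ is within any given $\epsilon$ of $\Lambda$ once $t$ and $N$ are large enough.

For fixed $t$, the empirical distribution of the learners' beliefs converges in probability to a deterministic limit as $N\to\infty$. This follows by induction on $t$. There are finitely many possible beliefs, and given the past the covariance between two learners' observations is $O(1/N)$. Hence $\bar x_t$ converges in probability to a constant, which must lie within $\epsilon$ of $\Lambda$ for large $t$. QED

*Proof of Proposition 1.* Let $\Lambda$ be the image of $\gamma$. Define $y$ and $z_t$ as before, with $b_{i,t}$ now the mixed best response used by learner $i$. Equation (4) and the martingale bounds do not use smoothness. They give

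$$\frac1n\sum_i|x_{i,t}-y(s)|\le Ke^{-s/3}+2\eta,\qquad|z_t-y(s)|\le Ke^{-s/3}.$$

They also show that $D\equiv\limsup_s\max_i|x_{i,t}-y(s)|\le2\eta$ almost surely.

*Step 1: Trapping and payoffs.* Call a path an $\epsilon$-solution if, almost everywhere, $\dot y+y$ is within $\epsilon$ of the convex hull of the best responses to beliefs within $\epsilon$ of $y$. By Markov's inequality over $i$, the path $y$ is an $\epsilon$-solution once $\eta$ and $Ke^{-s/3}$ are small enough. Since $BR$ has a closed graph and convex values, locally uniform limits of $\epsilon$-solutions as $\epsilon\to0$ are solutions (the convergence theorem of Aubin and Cellina, 1984). This replaces Gronwall's inequality in (∗). Both parts of Lemma 5 therefore hold, with the attracting neighborhood in place of the basin.

Near a switching point, let $\ell(x)$ be the payoff advantage at belief $x$ of the better of the two tied actions. By regularity, $\ell$ increases at a rate bounded away from zero when only those two actions are played. Solutions starting on $\Lambda$ are thus exactly the time shifts of $\gamma$.

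It follows that if $y(\sigma-H)$ is close to $\gamma(\alpha-H)$, then $y(\sigma+s)$ is close to $\gamma(\alpha+s)$ for $-H\le s\le H+P$. Except for short times near the switches, $b_t$ is then close to the action played on the cycle, and this action is the best response to $z_t$.

Write $J(\alpha)=\int k(s)r(\gamma(\alpha+s))\,ds$. The discounted average of the $\pi_t$ is at most $J(\alpha)$ plus an error. It is at least $J(\alpha)$ minus an error if, from time $\sigma-H$ on, the rational player best responds to the best response to $z_t$. The expected errors vanish as $\delta\to1$, then $N\to\infty$, then $H\to\infty$, uniformly over strategies.

This proves the upper bound on $V_N$. For a strategy which does not depend on $\delta$, averaging over logarithmic horizons in $[\sigma,\sigma+P]$ replaces $J(\alpha)$ by $P^{-1}\int_0^Pr(\gamma(s))\,ds$. This proves the bound on $M_N$. It remains to show that he can choose $\alpha$.

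*Step 2: The learners switch together.* Fix a large $N$ and any strategy. Work on the event that $y$ eventually stays very close to $\Lambda$, whose probability tends to one with $N$. Let $I$ be the set of times at which $y(s)$, $z_t$, and the $x_{i,t}$ do not all have the same unique best response.

Fix small disjoint balls about the switching points. A late time in $I$ has $y$ in the inner half of one of these balls, with $|\ell(y)|\le CD+o(1)$. Throughout a late visit to the ball, every learner plays one of the two tied actions, so $\ell(y)$ increases at a rate bounded below independently of $N$. The visit thus contributes at most $CD+o(1)$ to the measure of $I$. Since $y$ has bounded speed, visits which reach the inner half have lengths bounded below. Hence

$$\mathrm{Leb}\big(I\cap[s,s+1]\big)\le CD+o(1).$$

The last term of (4), divided by $t$, has norm at most

$$2\eta\int_{I\cap(-\infty,\log t]}e^{s-\log t}\,ds\le C\eta D+o(1).$$

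So $D\le C\eta D$. For large $N$ this forces $D=0$, and the measure of $I\cap[s,s+1]$ tends to zero.

*Step 3: Choosing the phase.* On each time interval $[j,j+1]$, let the rational player either best respond to $z_t$ ("fast") or play the mixture $z_t$ ("slow"). By Step 2,

$$\dot y\in\lambda_j\big(BR(y)-y\big)+e(s),\qquad\int_j^{j+1}|e(s)|\,ds\to0,$$

where $\lambda_j=1$ for fast and $\lambda_j=1-\eta$ for slow. Every limit of the shifted paths $y(j+\cdot)$ is a time change of a solution which stays near $\Lambda$ for all time, and which therefore lies in $\Lambda$. Thus $y$ converges to $\Lambda$.

Extend the phase map $\gamma(\alpha)\mapsto\alpha\in\mathbb R/P\mathbb Z$ continuously to a neighborhood of $\Lambda$. The phase of $y$ advances by $\lambda_j+o(1)$ over $[j,j+1]$.

Take as a target the phase $\alpha_0+(1-\eta/2)s$. At time $j$, let him choose fast if the phase of $z_t$ lags the target by at most $P/2$, and slow otherwise. Whenever the distance to the target exceeds $\eta/2$, it falls by $\eta/2+o(1)$ over the next interval. Otherwise it ends the interval below $\eta/2+o(1)$. It is therefore eventually at most $2\eta$ at all times.

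Let $\alpha_0$ range over a finite $\eta$-net. Because this gives finitely many strategies, for all large $\sigma$ one of them puts the phase at time $\sigma-H$ within $3\eta$ of any desired value, except on an event whose probability vanishes as $\sigma\to\infty$ and then $N\to\infty$. He follows that strategy until $\sigma-H$ and then plays as in Step 1. QED

*Proof of the Claim.* We first show that in almost every game all equilibria are hyperbolic, and hence finite in number. Let $\Pi$ be the orthogonal projection onto $\Delta_0$. A point $x$ is an equilibrium exactly when $\Pi Gx=\chi^{-1}(x)$. Every pair consisting of a game and an equilibrium $x$ can thus be written as

$$G=G'+\big(\chi^{-1}(x)-\Pi G'x\big)\mathbf 1^\top,\qquad\text{where }\Pi G'\mathbf 1=0.$$

The map $(G',x)\mapsto G$ is $C^1$ between spaces of dimension $m^2$. On $\Delta_0$, the Jacobian of $F$ at $x$ is $D\chi(\chi^{-1}(x))\,\Pi G'-\mathrm{Id}$. The first factor is invertible, and $\Pi G'$ ranges over all linear maps of $\Delta_0$. So for each $x$ the Jacobian is hyperbolic for almost every $G'$. The exceptional pairs form a null set, and so does their image.

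Let $p$ be a hyperbolic equilibrium whose Jacobian $B$ has a nontrivial unstable subspace $E^u$. Adding $f$ adds $f^\top(\mathrm{Id}+B)$ to $Dr(p)$, and $\mathrm{Id}+B$ is injective on $E^u$. Hence in almost every game $Dr(p)$ does not vanish on $E^u$ at any such $p$.

Now let $p$ belong to a chain transitive attractor $\Lambda\ne\{p\}$. Chains with small jumps cannot escape from a sink, so $E^u$ is nontrivial. An attractor contains the unstable manifolds of its equilibria. On the local unstable manifold of $p$,

$$|\varphi_s(x)-p|\le C|x-p|\max\{1,e^{(L+1)s}\}\quad\text{for all real }s,$$

so we may differentiate $J$ along this manifold under the integral sign. The derivative at $p$, on $E^u$, is

$$Dr(p)\int_{-\infty}^\infty k(s)\,e^{sB|_{E^u}}\,ds.$$

The eigenvalues of the integral are $\Gamma(1+\lambda)$, where $\lambda$ runs over the unstable eigenvalues of $B$. The gamma function has no zeros, so the derivative is nonzero. Hence $J^*>J(p)=r(p)$. QED

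*Construction for Proposition 6.* We embed a given vector field in the logit dynamic. Andrade *et al.* (2021) prove a result of this type for the replicator dynamic.

There are Axiom A flows on the three-sphere with nontrivial attractors (see Araújo *et al.*, 2016). Field *et al.* (2007) show that among $C^r$ Axiom A flows, $r\ge2$, a $C^2$-open and $C^r$-dense set has all nontrivial basic sets mixing. We may therefore fix a smooth, compactly supported vector field $X$ on $\mathbb R^3$ with a mixing hyperbolic attractor which persists under $C^2$-small perturbations near it.

Put $\Psi(p)=p+X(p)$. Index the actions by points $c_1,\dots,c_m$ of a cubic grid in $\mathbb R^3$. Rescaling payoffs if necessary, take $\chi_a(q)\propto e^{q_a}$, and for $\tau>0$ set

$$g_{ab}=\frac{c_a\cdot\Psi(c_b)-|c_a|^2/2}{\tau^2}.$$

With $p=\sum_bx_b\Psi(c_b)$, we have $\beta(x)=\omega(p)$, where $\omega_a(p)\propto\exp(-|c_a-p|^2/(2\tau^2))$. So (2) implies

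$$\dot p=\sum_a\omega_a(p)\Psi(c_a)-p.$$

The sum is a ratio of Riemann sums. As the grid becomes fine and large, it converges in $C^2$ on compact sets to the convolution of $\Psi$ with a Gaussian of variance $\tau^2$. That convolution converges in $C^2$ to $\Psi$ as $\tau\to0$. For a suitable $\tau$ and grid, the equation for $p$ therefore has a mixing hyperbolic attractor $\Lambda'$.

For a large grid the linear map $x\mapsto p$ sends $\Delta_0$ onto $\mathbb R^3$. Two beliefs with the same $p$ keep the same $p$, and their difference decays as $e^{-s}$. It follows that the points $\int_{-\infty}^0e^s\omega(p(s))\,ds$, where $p(\cdot)$ ranges over the orbits in $\Lambda'$, form an attractor $\Lambda$ of (2) in the interior of $\Delta$.

The map $x\mapsto p$ conjugates the flow on $\Lambda$ to that on $\Lambda'$, so it is mixing. The additional directions are uniformly contracted, so it is hyperbolic. By Lemma 5, the population settles on $\Lambda$ from any common initial belief in its basin when $w$ is large. QED

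## REFERENCES

Al-Najjar, N., and Smorodinsky, R. (2001). "Large Nonanonymous Repeated Games," *Games Econ. Behav.* **37,** 26–39.

Andrade, G., Frongillo, R., and Piliouras, G. (2021). "Learning in Matrix Games Can Be Arbitrarily Complex," in *Proceedings of the 34th Conference on Learning Theory*.

Araújo, V., Butterley, O., and Varandas, P. (2016). "Open Sets of Axiom A Flows with Exponentially Mixing Attractors," *Proc. Amer. Math. Soc.* **144,** 2971–2984.

Aubin, J.-P., and Cellina, A. (1984). *Differential Inclusions*. Berlin: Springer.

Benaïm, M., and Hirsch, M. (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games Econ. Behav.* **29,** 36–72.

Colonius, F., and Kliemann, W. (2000). *The Dynamics of Control*. Boston: Birkhäuser.

Deng, Y., Schneider, J., and Sivan, B. (2019). "Strategizing against No-Regret Learners," in *Advances in Neural Information Processing Systems* **32**.

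Ellison, G. (1997). "Learning from Personal Experience: One Rational Guy and the Justification of Myopia," *Games Econ. Behav.* **19,** 180–210.

Field, M., Melbourne, I., and Török, A. (2007). "Stability of Mixing and Rapid Mixing for Hyperbolic Flows," *Ann. Math.* **166,** 269–291.

Fisher, T., and Hasselblatt, B. (2019). *Hyperbolic Flows*. European Mathematical Society.

Fudenberg, D., and Kreps, D. (1993). "Learning Mixed Equilibria," *Games Econ. Behav.* **5,** 320–367.

Fudenberg, D., Levine, D. K., and Pesendorfer, W. (1998). "When Are Nonanonymous Players Negligible?" *J. Econ. Theory* **79,** 46–71.

Fudenberg, D., and Takahashi, S. (2011). "Heterogeneous Beliefs and Local Information in Stochastic Fictitious Play," *Games Econ. Behav.* **71,** 100–120.

Gaunersdorfer, A., and Hofbauer, J. (1995). "Fictitious Play, Shapley Polygons, and the Replicator Equation," *Games Econ. Behav.* **11,** 279–303.

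Hofbauer, J., and Sandholm, W. (2002). "On the Global Convergence of Stochastic Fictitious Play," *Econometrica* **70,** 2265–2294.

Ott, E., Grebogi, C., and Yorke, J. (1990). "Controlling Chaos," *Phys. Rev. Lett.* **64,** 1196–1199.

Schipper, B. (2015). "Strategic Teaching and Learning in Games," arXiv:1504.06341.

Shapley, L. (1964). "Some Topics in Two-Person Games," in *Advances in Game Theory* (M. Dresher, L. Shapley, and A. Tucker, Eds.). Princeton, NJ: Princeton University Press.

Shinbrot, T., Ott, E., Grebogi, C., and Yorke, J. (1990). "Using Chaos to Direct Trajectories to Targets," *Phys. Rev. Lett.* **65,** 3215–3218.

Vundurthy, B., Kanellopoulos, A., Gupta, V., and Vamvoudakis, K. (2021). "Intelligent Players in a Fictitious Play Framework," arXiv:2110.05939.

Zhang, H., Du, S., and Dong, R. (2026). "A Controllability Perspective on Steering Follow-the-Regularized-Leader Learners in Games," arXiv:2603.27081.
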